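# Tight Query Bounds for Estimating the Shapley-Shubik Power Index in Ranked Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo algorithm of Ushioda, Tanaka and Matsui for the Shapley-Shubik index extends to ranked games, that is, complete simple games whose order of players is known. This paper determines how far it can be improved on that class. We count the win/lose queries that a randomized algorithm needs to reach a small error $\varepsilon$ with probability $3/4$. With $n\ge 21\ln(1/\varepsilon)$ players, the optimal number is $\Theta(\varepsilon^{-2}/\ln^4(1/\varepsilon))$ for the strongest player and $\Theta(\varepsilon^{-2}\ln\ln(1/\varepsilon)/\ln^4(1/\varepsilon))$ for all players simultaneously. With $n\ge\ln^7(1/\varepsilon)$ players, it is $\Theta(\varepsilon^{-2}\ln^2 n)$ for the total variation distance, and their algorithm with binary search attains this bound. The first two upper bounds concern queries, not running time. The lower bounds are not claimed for the subclass of weighted majority games.

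keywords: voting games, power index, Monte Carlo algorithm, query complexity

## 1 Introduction

A basic question about a voting rule is how it divides power among the voters. Shapley and Shubik [14] measure the power of a player by the probability of being the pivot of a random permutation. Computing this S-S index is #P-complete already for weighted majority games [5]. Those games admit pseudo-polynomial algorithms (see [7] for a recent one), and sampling has been in use since Mann and Shapley [9].

Bachrach et al. [1] showed that $O(1/\varepsilon^2)$ samples give the index of one player with error $\varepsilon$. They also proved query lower bounds for general simple games. For arbitrary bounded games, Li, Yu and Low [8] recently obtained Euclidean error $\varepsilon$ from $O(n/\varepsilon^2)$ queries. Ushioda, Tanaka and Matsui [16] found that sorting the players of a weighted majority game by weight reduces the number of samples. Their Algorithm A2 has the three guarantees listed in Table 1.

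Algorithm A2 uses only the order of the players and tests of whether a coalition wins. The lemma behind it holds exactly for the complete simple games [4] whose players are numbered by desirability. We call these *ranked games*. This paper gives matching upper and lower bounds on this class for each of the three guarantees. We know of no earlier query lower bound for the S-S index of ranked games.

**Table 1.** Cost of success probability $3/4$. Here $\Lambda=\ln(1/\varepsilon)$, and $\varepsilon\le c$ for a small absolute constant $c$.

| Error below $\varepsilon$ for | Permutations in [16] | Optimal number of queries | Range |
|---|---|---|---|
| player $i$ | $O(1/(i^2\varepsilon^2))$ | $\Theta(1/(\varepsilon^2\Lambda^4))$ | $i\le20\Lambda$, $n\ge21\Lambda$ |
| player $i$ | $O(1/(i^2\varepsilon^2))$ | $\Theta((\ln i)/(i^2\varepsilon^2))$ | $\Lambda^7\le i\le\min\{n,c/\varepsilon\}$ |
| all players | $O(1/\varepsilon^2)$ | $\Theta((\ln\Lambda)/(\varepsilon^2\Lambda^4))$ | $n\ge21\Lambda$ |
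| total variation | $O(n''/\varepsilon^2)$ | $\Theta((\ln n)^2/\varepsilon^2)$ | $n\ge\Lambda^7$ |

The number $n''$ of distinct weights can be as large as $n$.

Thus the rate $1/\varepsilon^2$ for all players can be beaten uniformly in $n$, but only by a factor of order $\Lambda^4/\ln\Lambda$. For the total variation distance, Algorithm A2 is optimal in the stated range once its analysis is sharpened. The upper bounds cover weighted majority games. The lower bounds apply to algorithms that are correct on all ranked games, so they do not exclude faster methods that exploit the existence of weights.

Several ingredients come from earlier work. Hiding independent bits in disjoint parts of the input is Bakhvalov's method for lower bounds (see [6]), and the partial order we use was studied by Stanley [15]. Learned control variates for Shapley values appear in [17]. Removing correlations by revealing random values is due to Montanari [10] and to Raghavendra and Tan [12]. Our count of low-energy functions is modeled on the Fourier method for monotone functions [2]. The closest analogue of our logarithmic saving is due to Dereich, Müller-Gronbach and Ritter [6]. They place the optimal error for integrating Lipschitz functionals of Brownian motion with $Q$ evaluations between the orders $Q^{-1/2}(\ln Q)^{-3/2}$ and $Q^{-1/2}(\ln Q)^{-1/2}$.

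Section 2 gives the definitions and the main theorem. Section 3 analyzes Algorithm A2, Section 4 proves the lower bounds, and Section 5 presents the new algorithm. Two technical lemmas are proved in the Appendix.

## 2 Notations and Definitions

Write $[k]=\{1,\dots,k\}$, and let $N=[n]$ be the set of players. For a coalition $S\subseteq N$, let $x_i=x_i(S)$ be the indicator of $i\in S$. A *simple game* is a map $v:2^N\to\{0,1\}$ that is nondecreasing under inclusion, with $v(\emptyset)=0$ and $v(N)=1$.

The *pivot* $\mathrm{piv}(\pi)$ of a permutation $\pi$ is the last player of its shortest winning prefix. Let $\Pi_i$ be the set of permutations with pivot $i$. The S-S index is $\varphi_i=|\Pi_i|/n!$, and we put $\varphi(B)=\sum_{i\in B}\varphi_i$.

Write $S\preceq S'$ if $|S\cap[i]|\le|S'\cap[i]|$ for all $i$. Equivalently, $S'$ arises from $S$ by *elementary moves*, each of which adds a player or replaces a member $i+1$ by the nonmember $i$.

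**Assumption 1.** The game is *ranked*: $S\preceq S'$ implies $v(S)\le v(S')$.

A weighted majority game with nonincreasing weights is ranked. The key lemma of [16] says that swapping players $i$ and $i-1$ maps $\Pi_i$ injectively into $\Pi_{i-1}$. This holds in every ranked game, because the swap does not raise the prefix before the pivot position and does not lower the prefix that includes it. Conversely, the lemma gives $v(S\cup\{i-1\})\ge v(S\cup\{i\})$ whenever $S$ contains neither player, which is Assumption 1. In particular, $\varphi_1\ge\dots\ge\varphi_n$ and $\varphi_i\le1/i$.

A *query* returns $v(S)$ for a chosen $S$. We consider adaptive randomized algorithms that know $n$ and $\varepsilon$ and output an estimate $\hat\varphi$. Let $Q_i$, $Q_\infty$ and $Q_{\rm TV}$ be the least worst-case numbers of queries that guarantee, respectively,
$$|\hat\varphi_i-\varphi_i|<\varepsilon,\qquad \max_{i\in N}|\hat\varphi_i-\varphi_i|<\varepsilon,\qquad \frac12\sum_{i\in N}|\hat\varphi_i-\varphi_i|<\varepsilon$$
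with probability at least $3/4$ on every ranked game. All implied constants are absolute, and $o(1)$ refers to $\varepsilon\to0$.

**Theorem 1.** *There is a constant $c>0$ such that the following hold for $0<\varepsilon\le c$ and $\Lambda=\ln(1/\varepsilon)$.*

(1) *If $n\ge21\Lambda$ and $i\le20\Lambda$, then $Q_i=\Theta(1/(\varepsilon^2\Lambda^4))$.*

(2) *If $\Lambda^7\le i\le\min\{n,c/\varepsilon\}$, then $Q_i=\Theta((\ln i)/(i^2\varepsilon^2))$.*

(3) *If $n\ge21\Lambda$, then $Q_\infty=\Theta((\ln\Lambda)/(\varepsilon^2\Lambda^4))$.*

(4) *If $n\ge\Lambda^7$, then $Q_{\rm TV}=\Theta((\ln n)^2/\varepsilon^2)$.*

Theorem 1 combines Theorems 2, 3, 4 and 6 below. Some lower restriction on $n$ is necessary, since $2^n$ queries determine the game.

## 3 Algorithm A2 and its Analysis

Let $\pi$ have pivot $j$. For $\ell\ge j$, obtain $\pi^{(\ell)}$ by successively swapping the players $(j,j+1),\dots,(\ell-1,\ell)$. By the swapping lemma, the values $\ell$ with $\mathrm{piv}(\pi^{(\ell)})=\ell$ form an interval starting at $j$. Its right end is the number $\mathrm{org}(\pi)$ of [16]. The same lemma shows that a uniform permutation satisfies
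$$\Pr[\mathrm{piv}=j,\ \mathrm{org}\ge\ell]=\varphi_\ell\qquad(j\le\ell).\tag{1}$$

Algorithm A2 averages the vector $X_i=\mathbf 1[i\le\mathrm{org}]/\mathrm{org}$ over $M$ independent uniform permutations. By (1), $\Pr[\mathrm{org}=\ell]=\ell(\varphi_\ell-\varphi_{\ell+1})$, where $\varphi_{n+1}=0$. Hence $\mathrm E X_i=\varphi_i$.

**Theorem 2.** *Let $n\ge2$, $\varepsilon>0$ and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$ on every ranked game.*

(1) *With $O(\ln(i+1)\lceil\ln(2/\delta)/(i^2\varepsilon^2)\rceil)$ queries, one obtains $\varphi_i$ with error below $\varepsilon$.*

(2) *If $M\ge(H_n+2\ln(1/\delta))/(2\varepsilon^2)$, where $H_n=\sum_{i\le n}1/i$, then Algorithm A2 has total variation error below $\varepsilon$. It can be run with $O(M\ln n)$ queries.*

Proof. (1) By equation (1), the variable $\mathbf 1[\mathrm{piv}\le i\le\mathrm{org}]/i$ has mean $\varphi_i$. Binary search over the positions of the players in $[i]$ decides whether one of them is the pivot, and which one. Two more queries test whether $\mathrm{piv}(\pi^{(i)})=i$. Hoeffding's inequality gives the claim.

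(2) Two binary searches find the pivot and then $\mathrm{org}$. Since $0\le X_i\le1/i$, we have $\operatorname{Var}X_i\le\varphi_i/i$. By the Cauchy-Schwarz inequality, the expected error is at most
$$\frac12\sum_i\sqrt{\frac{\varphi_i}{iM}}\le\frac12\sqrt{\frac{H_n}{M}}.$$
One sample changes the error by at most $1/M$. By McDiarmid's inequality, with probability at least $1-\delta$ the error is below
$$\frac12\sqrt{\frac{H_n}M}+\sqrt{\frac{\ln(1/\delta)}{2M}}\le\sqrt{\frac{H_n+2\ln(1/\delta)}{2M}}\le\varepsilon.\qquad\square$$

## 4 Lower Bounds

Both constructions index hidden data by the subsets of the first $m$ players. For $A\subseteq[m]$, put $w(A)=\sum_{i\in A}(m+1-i)$. An elementary move either leaves $S\cap[m]$ unchanged or increases $w(S\cap[m])$ by at least one. Call $A$ *central* if $m/4\le|A|\le3m/4$. In that case $\binom m{|A|}\ge2^{m/4}$.

### 4.1 The strongest players

**Theorem 3.** *Let $\varepsilon$ be sufficiently small and $n\ge21\Lambda$.*

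(1) *For $i\le20\Lambda$, we have $Q_i=\Omega(1/(\varepsilon^2\Lambda^4))$.*

(2) *We have $Q_\infty=\Omega((\ln\Lambda)/(\varepsilon^2\Lambda^4))$.*

Proof. Let $m=\lceil20\Lambda\rceil$. Give a central set $A$ of size $s$ the mass
$$\nu(A)=\frac{m}{s(m-s)\binom ms}.$$
The total mass lies between $1$ and $3$, and $w$ takes at most $m^2$ values. So for some $q$, the family $\mathcal A$ of central sets with $w(A)=q$ has $\nu(\mathcal A)\ge m^{-2}$.

Label the members of $\mathcal A$ with bits. Let $S$ win if $w(S\cap[m])>q$ or if $S\cap[m]$ is a member of $\mathcal A$ with label $1$. Every labeling gives a ranked game in which the players after $m$ are null. The usual coalition formula for the S-S index gives, for $i\le m$,
$$\varphi_i=C_i+\sum_{A\in\mathcal A}v(A)\,\nu(A)\Bigl(x_i(A)-\frac{|A|}m\Bigr),\tag{2}$$
where $C_i$ does not depend on the labels.

Put $\beta=200\varepsilon/\nu(\mathcal A)\le200\varepsilon m^2=o(1)$. A *hypothesis* is a function $\psi:\mathcal A\to[-1,1]$. Under it, the labels are independent and $A$ has label $1$ with probability $1/2+\beta\psi(A)$.

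By (2), $\operatorname{Var}\varphi_i\le\sum_A\nu(A)^2\le3\cdot2^{-m/4}\le3\varepsilon^3$. Thus, with probability $1-o(1)$, every index is within $\varepsilon$ of its mean. Moreover, a query reveals at most one label. By the chain rule, the transcript of $Q$ queries has Kullback-Leibler divergence at most $4\beta^2Q$ from the transcript under $\psi=0$.

(1) Take the two hypotheses $\psi=\pm(2x_i-1)$. Since $(2x_i-1)(x_i-|A|/m)\ge1/4$ on $\mathcal A$, their means of $\varphi_i$ differ by at least $\beta\nu(\mathcal A)/2=100\varepsilon$. A correct algorithm therefore identifies the hypothesis with probability $3/4-o(1)$. Pinsker's inequality gives $\beta^2Q=\Omega(1)$.

(2) For $j,k\in[m]$, let $d(j,k)$ be the probability that $x_j\ne x_k$ when $A\in\mathcal A$ is drawn proportionally to $\nu$. We claim that each ball $J=\{k:d(j,k)\le1/16\}$ has fewer than $\sqrt m$ elements.

By Markov's inequality, with probability at least $1/2$, at most $|J|/8$ members of $J$ disagree with $j$. In that event $|A\cap J|/|J|$ differs from $|A|/m$ by at least $1/8$. Hoeffding's inequality for sampling without replacement bounds the mass of all central sets with such a deviation by $6e^{-|J|/32}$. Hence $m^{-2}/2\le6e^{-|J|/32}$, which proves the claim for large $m$.

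We can therefore choose at least $\sqrt m$ players with pairwise distances above $1/16$. For each chosen $j$, take the hypothesis $\psi=x_j$. By (2), the means of $\varphi_j-\varphi_k$ under $x_j$ and under $x_k$ differ by $\beta\nu(\mathcal A)d(j,k)>12\varepsilon$. The mean vectors are thus more than $6\varepsilon$ apart in the maximum norm, and a correct algorithm identifies the hypothesis with probability $3/4-o(1)$. Fano's inequality gives
$$4\beta^2Q+\ln2\ge(3/4-o(1))\ln\sqrt m.\qquad\square$$

### 4.2 Weaker players and the total variation distance

In the next construction, the votes of the first $m$ players select a segment of the other players that decides the outcome. A random offset of the quota forces an algorithm to carry out a search before it can see which segment was selected.

We use the standard lower bound for learning a distribution (see [3]). For $k\ge2$ and sufficiently small $\alpha$, estimating an arbitrary distribution on $k$ points within $\ell_1$ distance $\alpha$, with probability $2/3$, requires $\Omega(k/\alpha^2)$ independent samples.

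**Theorem 4.** *There is a constant $c>0$ such that the following hold for $\varepsilon\le c$.*

(1) *If $\Lambda^7\le i\le\min\{n,c/\varepsilon\}$, then $Q_i=\Omega((\ln i)/(i^2\varepsilon^2))$.*

(2) *If $n\ge\Lambda^7$, then $Q_{\rm TV}=\Omega((\ln n)^2/\varepsilon^2)$.*

Proof. Let $U=i$ in (1) and $U=n$ in (2). Put
$$m=\lceil U^{0.15}\rceil,\quad K=\lceil U^{0.01}\rceil,\quad\eta=U^{-0.47},\quad\gamma=3K\eta,\quad\zeta=\gamma m^2.$$
Then $m\zeta=O(U^{-0.01})=o(1)$ and $m\ge\Lambda^{1.05}$. For an integer $\ell$ with $U^{0.96}\le\ell\le n$, let $y_\ell(S)=|S\cap(m,\ell]|/(\ell-m)$.

Give every $A\subseteq[m]$ a *key* $k(A)\in\{0,\dots,K-1\}$ and a *label* $\ell(A)$ in the range above. Noncentral sets always have label $n$. With $A=S\cap[m]$, let $S$ win if and only if
$$W(S):=\gamma w(A)+3\eta k(A)+\operatorname{median}\bigl(y_n(S)-\eta,\ y_{\ell(A)}(S),\ y_n(S)+\eta\bigr)\ge\frac12 .$$

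An elementary move that preserves $A$ decreases no $y_\ell$. A move that changes $A$ raises the first term by at least $\gamma$. It lowers $y_n$ by at most $1/(n-m)\le\eta$, so it lowers the other two terms by at most $3\eta(K-1)+3\eta=\gamma$ in total. Finally, $|W-y_n|\le\zeta$, so $\emptyset$ loses and $N$ wins. Hence the game is ranked.

*The pivot under a common label.* Suppose that all central sets have label $\ell$. The players in $(m,\ell]$ are then symmetric. We show that their indices sum to $1-o(1)$, whatever the keys are.

Generate the permutation by independent uniform arrival times in $[0,1]$, and let $S_t$ be the coalition at time $t$. We have $\eta^2(\ell-m)\ge U^{0.02}/2$. By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability $1-o(1)$ both $y_\ell(S_t)$ and $y_n(S_t)$ stay within $\eta/2$ of $t$ for all $t$. The pivot then arrives in $[1/2-2\zeta,1/2+2\zeta]$. With probability $1-o(1)$, the set $S_t\cap[m]$ is constant and central throughout this window. On these events, $W$ equals a constant plus $y_\ell$ in the window, so the pivot belongs to $(m,\ell]$.

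*Random labels.* Now draw all keys uniformly and the labels of central sets from an unknown distribution $\mu$, all independently. For a player $j>m$, write $\varphi_j=\sum_A\varphi_{j,A}$. Here $\varphi_{j,A}$ is the probability that $j$ is the pivot and its predecessors in $[m]$ form $A$. This term depends only on $k(A)$ and $\ell(A)$. Also $\sum_{j>m}\varphi_{j,A}\le\binom m{|A|}^{-1}$, because $A$ must precede the rest of $[m]$.

Let $\psi^\ell$ be the mean index vector when all central labels equal $\ell$. For every $B\subseteq(m,n]$, we obtain
$$\mathrm E\,\varphi(B)=\sum_\ell\mu(\ell)\psi^\ell(B),\qquad\operatorname{Var}\varphi(B)\le\sum_{A\text{ central}}\binom m{|A|}^{-2}\le m2^{-m/4}=o\Bigl(\frac{\varepsilon^2}{U^2}\Bigr).\tag{3}$$

*Simulation by samples.* We simulate an algorithm that makes $Q$ queries, drawing the keys ourselves. For a query $S$, put
$$\Delta=\gamma w(A)+3\eta k(A)+y_n(S)-\tfrac12 .$$
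The coalition wins if $\Delta>\eta$ and loses if $\Delta<-\eta$. Otherwise we say that the query *opens* $A$. For a given query, this happens for at most one value of $k(A)$. We request a sample from $\mu$ only when a central set is opened for the first time, and use it as that set's label.

Fix the coins of the algorithm and the sequence of samples. The run is then a ternary decision tree on the keys, with at most $3^Q$ leaves. A leaf at which $s$ different sets have been opened fixes $s$ keys, so it has probability at most $K^{-s}$. Therefore, except with probability $e^{-5}<0.01$, the simulation uses at most
$$s=\lceil(Q\ln3+5)/\ln K\rceil\tag{4}$$
samples. We abort it if it needs more.

(1) Use the labels $\lfloor i/2\rfloor$ and $i$. We have $\psi^i_i\ge0.9/i$. Under the other label, the players in $(i/2,i]$ have total index $o(1)$ and $i$ is the weakest of them, so $\psi_i^{\lfloor i/2\rfloor}\le0.1/i$. By (3), the simulation estimates $\mu(i)$ within $3i\varepsilon$ with probability at least $2/3$. Hence $s=\Omega(1/(i\varepsilon)^2)$, and (4) gives the claim when $c$ is small.

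(2) Put $\ell_j=20^j\lceil n^{0.96}\rceil$. Use the labels $\ell_1,\dots,\ell_h$, where $h=\Theta(\ln n)$ is maximal with $\ell_h\le n$. Let $B_j=(\ell_{j-1},\ell_j]$. The nonnegative matrix $\Psi=(\psi^{\ell_j}(B_a))_{a,j}$ has diagonal entries at least $0.9$ and column sums at most $1$. Thus $\|\Psi\xi\|_1\ge0.8\|\xi\|_1$ for all $\xi$.

By (3), with probability at least $2/3$ the simulated vector $(\hat\varphi(B_a))_a$ is within $\ell_1$ distance $3\varepsilon$ of $\Psi\mu$. Applying $\Psi^{-1}$ estimates $\mu$ within $4\varepsilon$. Hence $s=\Omega(h/\varepsilon^2)$, and (4) gives the claim. $\square$

## 5 Our Algorithm

In the games of Theorem 3, the unknown values occupy a family of mass about $\Lambda^{-2}$ or more. We now show that, in any distribution of ranked games, a few random queries reduce the total uncertainty to this order.

### 5.1 Description and number of queries

Suppose that $v$ is drawn from a known prior distribution on ranked games. The minimax theorem will remove the prior. After some coalitions have been queried, let $\mathrm E_v$ denote expectation under the posterior, and put
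$$g(S)=\mathrm E_v\,v(S),\qquad\sigma=\sqrt{g(1-g)},\qquad z=\frac{v-g}{\sqrt\sigma}.$$
Where $\sigma=0$, we have $v=g$ almost surely and we set $z=0$. Note that $\mathrm E_vz^2=\sigma$.

Fix an integer $L\ge2$ and put $T=L^2$. Let $\tau$ be the measure on pairs $(p,S)$ given by
$$p^{|S|}(1-p)^{n-|S|}\,\frac{dp}{p(1-p)},\qquad\Bigl|\ln\frac p{1-p}\Bigr|\le\frac T2 .$$
Owen's formula [11] expresses $\varphi_i$ as the integral over $p\in[0,1]$ of the mean marginal contribution of $i$ when each player is present independently with probability $p$. That mean equals $\mathrm E[v(S)(x_i-p)]/(p(1-p))$ and lies in $[0,1]$. Hence
$$\Bigl|\varphi_i-\int v(S)(x_i-p)\,d\tau\Bigr|\le2e^{-T/2}.\tag{5}$$

**Theorem 5.** *For every $n$, every prior on ranked games and every integer $L\ge2$, there is a random list of $e^{O(L)}$ coalitions such that, after they are queried, $Z:=\int\sigma\,d\tau$ satisfies $\mathrm EZ=O(L^{-2})$.*

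We prove this in Section 5.2. It leads to the following algorithm.

**Algorithm A3**

**Step 0:** Set $L=\lfloor c_0\Lambda\rfloor$, with the constant $c_0>0$ so small that the list in Theorem 5 has at most $1/\varepsilon$ entries.

**Step 1:** Query the list, and compute $g$, $\sigma$ and $Z$.

**Step 2:** Draw $M$ independent pairs $(p,S)$ from $\sigma\,d\tau/Z$. For each pair, query $S$ and form
$$Y_i=\int g\,(x_i-p)\,d\tau+Z\,\frac{v(S)-g(S)}{\sigma(S)}\,(x_i(S)-p)\qquad(i\in N).$$
If $Z=0$, draw nothing and use the first term alone.

**Step 3:** For $i\le\Lambda^5$, split the values $Y_i$ into $\Theta(\ln\Lambda)$ equal groups and output the median of the group means. For $\Lambda^5<i\le1/\varepsilon$, use Theorem 2 (1) with $\delta=1/(20i^2)$. For $i>1/\varepsilon$, output $0$.

**Theorem 6.** *For sufficiently small $\varepsilon$ and all $n$ and $i$, we have $Q_i=O(1/(\varepsilon^2\Lambda^4))$ and $Q_\infty=O((\ln\Lambda)/(\varepsilon^2\Lambda^4))$.*

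Proof. Condition on $v$ and on Step 1. By (5), the mean of $Y_i$ differs from $\varphi_i$ by less than $\varepsilon/2$. Its variance is at most $ZZ'$, where $Z'=\int z^2d\tau$. Since $\mathrm EZ'=\mathrm EZ$, Theorem 5 and Markov's inequality give $ZZ'=O(\Lambda^{-4})$ with probability at least $0.9$.

On this event, a mean of $O(1/(\varepsilon^2\Lambda^4))$ values has error below $\varepsilon$ with probability at least $0.9$. One such mean suffices for a single player.

For all players, take $M=O((\ln\Lambda)/(\varepsilon^2\Lambda^4))$, so that all the medians are correct with conditional probability at least $0.95$. The calls to Theorem 2 fail with total probability at most $0.05$, and they cost
$$\sum_{\Lambda^5<i\le1/\varepsilon}O\Bigl(\ln i+\frac{\ln^2i}{i^2\varepsilon^2}\Bigr)=O\Bigl(\frac\Lambda\varepsilon+\frac{\ln^2\Lambda}{\varepsilon^2\Lambda^5}\Bigr)$$
queries. The remaining players have $\varphi_i\le1/i<\varepsilon$.

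Thus, for every prior, some algorithm within the stated budget succeeds with probability at least $3/4$. Fixing its coins makes it deterministic. There are finitely many ranked games on $N$, and hence finitely many possible sets of games on which a deterministic algorithm succeeds. The minimax theorem gives a mixture of these algorithms that succeeds with probability at least $3/4$ on every ranked game. $\square$

### 5.2 Proof of Theorem 5

After random queries, the values of $z$ are almost uncorrelated, so little of $z$ lies in any fixed subspace of moderate dimension. Assumption 1, on the other hand, limits how much $z$ can oscillate. Together these facts force $z$ to be small.

The oscillation is controlled by $\theta=\arcsin\sqrt g$. This function is nondecreasing for $\preceq$, with $\theta(\emptyset)=0$ and $\theta(N)=\pi/2$.

**Lemma 7.** *If $S\preceq S'$, then $\mathrm E_v(z(S)-z(S'))^2\le2(\theta(S')-\theta(S))$.*

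Proof. Use primes for the values at $S'$. Put $a=\sin\theta\cos\theta'$ and $b=\cos\theta\sin\theta'$. Then
$$b-a=\sin(\theta'-\theta)\ge0,\qquad\sigma\sigma'=ab,\qquad\sigma+\sigma'=(a+b)\cos(\theta'-\theta)\le a+b.$$
If $\sigma\sigma'=0$, then $a=0$, and the expectation is $\sigma+\sigma'\le b-a$.

Otherwise, $v(S)\le v(S')$ shows that their covariance is $g(1-g')=a^2$. With $s=\sqrt{a/b}\le1$, the expectation is at most
$$a+b-\frac{2a^2}{\sqrt{ab}}=b(1-s)(1+s+2s^2)\le2b(1-s^2)=2\sin(\theta'-\theta).\qquad\square$$

*Coalitions from two point processes.* Let $n'\ge2n$ be a power of two. Let $(\Gamma_a)$ and $(\Gamma'_a)$ be the arrival times of two independent Poisson processes of rate one. For $0\le a\le n'$, put $P_a=\Gamma_a/\Gamma_{n'}$ and $P'_a=\Gamma'_a/\Gamma'_{n'}$, with $P_0=P_0'=0$. Write $\omega=(P,P')$.

For $t\in\mathbb R$, merge the *yes* points $e^{-t}P_a$ and the *no* points $P'_a$ ($a\ge1$) in increasing order, putting no points first in ties. Let $S(t,\omega)$ be the set of $i\le n$ for which the $i$th point is a yes point. For $1\le a\le i\le n$,
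$$|S(t,\omega)\cap[i]|\ge a\iff t>\ln P_a-\ln P'_{i-a+1}.\tag{6}$$
So $S(t,\omega)$ is nondecreasing in $t$ and $P'$, and nonincreasing in $P$.

Put $D=\ln(\Gamma_{n'}/\Gamma'_{n'})$. The coalition $S(s-D,\omega)$ records the interleaving of Poisson processes of rates $e^s$ and $1$. It therefore contains each player independently with probability $p=e^s/(1+e^s)$. We have $ds=dp/(p(1-p))$, and $\Pr[|D|>T/2]\le4e^{-T/2}$ because $\mathrm Ee^{\pm D}=n'/(n'-1)\le2$. It follows that
$$Z\le\tilde Z+2Te^{-T/2},\qquad\text{where}\quad\tilde Z=\int_{-T}^T\mathrm E_\omega\,\sigma(S(t,\omega))\,dt.\tag{7}$$

*Independent coordinates.* For $b\in\{2,4,8,\dots,n'\}$ and $1\le j\le n'/b$, define
$$B_{b,j}=\frac{P_{(j-1/2)b}-P_{(j-1)b}}{P_{jb}-P_{(j-1)b}},\qquad R_{b,j}=1-\frac{P_{(j-1)b}}{P_{jb}} .$$
For two independent gamma variables of the same scale, the ratio is independent of the sum. Consequently the $B_{b,j}$ are independent $\mathrm{Beta}(b/2,b/2)$ variables. They determine $P$, and $R_{b,j}$ depends only on those with larger $b$. We use the same coordinates for $P'$.

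A *level* consists of a side ($P$ or $P'$), a length $b$ and an integer $r\ge0$. Its *size* is $u=b2^r$. For each fixed $a>0$, the sum of $(r+1)^3u^{-a}$ over all levels is $O(1)$.

A *resampling* $e$ consists of a level and an index $j$. It finds the cell $[k2^{-r},(k+1)2^{-r})$ containing $B_{b,j}$ and redraws that coordinate from its conditional law on the cell. Let $\omega^e$ be the result. Put
$$\rho_e=R_{b,j}\cdot\min\{(b/2)^{-1/2},\,1/k\},$$
with $1/0=\infty$. The resampling $e$ does not change $\rho_e$. The next two lemmas are proved in the Appendix.

**Lemma 8.** *The following hold at every level.*

(1) *The coalitions $S(t,\omega)$ and $S(t,\omega^e)$ are comparable under $\preceq$, and*
$$\sum_j\mathrm E\Bigl[\frac1{\rho_e}\int_{\mathbb R}\bigl|\theta(S(t,\omega))-\theta(S(t,\omega^e))\bigr|\,dt\Bigr]\le\pi .$$

(2) *The variables $\rho_e$ of the level are independent, and $\mathrm E(j\rho_e)^q\le3\,q!\,u^{-1/4}$ for every integer $q\ge1$.*

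Put $\alpha=1/200$ and $\lambda_e=\sqrt{Lj}\,u^\alpha$. Call $e$ *bad* at $\omega$ if $\lambda_e\rho_e>u^{-\alpha}$. Let $V(\omega)$ be the sum of $\lambda_e$ over the bad $e$.

**Lemma 9.** (1) *We have $\prod_e(1+2^r\exp(-\lambda_e/L))=\exp(O(L))$.*

(2) *There is an absolute constant $C$ with $\mathrm E\max\{V-CL^2,0\}=O(L^{-2})$.*

*The energy of $z$.* Fix the queries and their answers. Regard $z$ as a function of $(t,\omega)$, with norm $\|z\|^2=\int_{-T}^T\mathrm E_\omega z^2\,dt$. Then $\mathrm E_v\|z\|^2=\tilde Z$. Averaging over the resampling $e$ is an orthogonal projection $A_e$. Define
$$\mathcal E(z)=\sum_e\lambda_e\|(1-A_e)z\|^2 .$$
Multiplication by the indicator that $e$ is bad commutes with $A_e$. Therefore
$$\|(1-A_e)z\|^2\le\frac12\int_{-T}^T\mathrm E\bigl[\mathbf 1_{e\text{ not bad}}\,(z(t,\omega)-z(t,\omega^e))^2\bigr]dt+\|\mathbf 1_{e\text{ bad}}\,z\|^2 .$$

Multiply by $\lambda_e$, take $\mathrm E_v$, and sum over $e$. When $e$ is not bad, $\lambda_e\le u^{-\alpha}/\rho_e$. By Lemma 7 and Lemma 8 (1), the first terms contribute at most $\pi u^{-\alpha}$ per level, hence $O(1)$ in total. The second terms contribute $\int_{-T}^T\mathrm E_\omega[\sigma V]\,dt$. Since $\sigma\le1/2$ and $T=L^2$, Lemma 9 (2) gives
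$$\mathrm E_v\,\mathcal E(z)\le CL^2\tilde Z+O(1).\tag{8}$$

Let $A_0$ average $t$ over the $2L^4$ intervals of length $L^{-2}$ that partition $[-T,T]$. The function $t\mapsto\theta(S(t,\omega))$ is nondecreasing, with total increase at most $\pi/2$. Lemma 7 therefore gives
$$\mathrm E_v\|(1-A_0)z\|^2\le\frac{\pi}{2L^2}.\tag{9}$$

*Functions of low energy.* For each coordinate $B$, use the orthonormal Haar basis of its law. This basis consists of the constant function and, for every $r\ge0$, of $2^r$ functions of depth $r$. Each of the latter is supported on one cell of length $2^{-r}$, is constant on both halves of the cell, and has mean zero.

The tensor products of these functions form an orthonormal basis in $\omega$ that diagonalizes every $A_e$. A factor of depth $r$ contributes at least the corresponding $\lambda_e$ to the energy, by which we mean the eigenvalue of $\sum_e\lambda_e(1-A_e)$. Thus the sum of $\exp(-\text{energy}/L)$ over the basis is at most the product in Lemma 9 (1). So only $\exp(O(L))$ basis functions have energy at most $2CL^2$.

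Let $\mathcal P$ be the projection onto these functions, composed with $A_0$. It is an orthogonal projection of rank $d=\exp(O(L))$, and it does not depend on the game or the queries. We have
$$\|z\|^2\le\|\mathcal Pz\|^2+\|(1-A_0)z\|^2+\frac{\mathcal E(z)}{2CL^2}.$$
Taking $\mathrm E_v$ and using (8) and (9), we obtain
$$\tilde Z\le2\,\mathrm E_v\|\mathcal Pz\|^2+O(L^{-2}).\tag{10}$$

*The random queries.* We follow the argument of [10, 12]. Let $S,S',S_1,S_2,\dots$ be independent copies of $S(t,\omega)$ with $t$ uniform on $[-T,T]$. Let $\operatorname{Var}_m$ and $\operatorname{Cov}_m$ refer to the posterior after $S_1,\dots,S_m$ have been queried.

Revealing a bit $v(S')$ of positive variance lowers the expected variance of $v(S)$ by
$$\frac{\operatorname{Cov}_m(v(S),v(S'))^2}{\operatorname{Var}_mv(S')}\ge4\operatorname{Cov}_m(v(S),v(S'))^2.$$
Hence $\mathrm E\operatorname{Var}_mv(S)-\mathrm E\operatorname{Var}_{m+1}v(S)\ge4\,\mathrm E\operatorname{Cov}_m^2$. The left sides sum to at most $1/4$. With $M_0=d^2L^{16}$, some $m<M_0$ therefore satisfies $\mathrm E\operatorname{Cov}_m^2\le1/(16M_0)$. Our list is $S_1,\dots,S_m$ for this $m$.

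The covariance kernel of $z$ is $\mathcal K=\operatorname{Cov}_m/\sqrt{\sigma\sigma'}$, and it is zero where $\sigma\sigma'=0$. Since $|\operatorname{Cov}_m|\le\sigma\sigma'$, we have $\mathcal K^2\le|\operatorname{Cov}_m|$ pointwise. Also $\mathrm E_v\|\mathcal Pz\|^2=\operatorname{tr}(\mathcal P\mathcal K)\le\sqrt d\,\|\mathcal K\|_{\rm HS}$, where the last norm is the Hilbert-Schmidt norm. Averaging over the queries and answers, Jensen's inequality gives
$$\mathrm E\|\mathcal Pz\|^2\le\sqrt d\cdot2T\cdot(16M_0)^{-1/4}=L^{-2}.$$
Together with (10) and (7), this proves Theorem 5. $\square$

## 6 Conclusion

We determined, up to constant factors and in the ranges of Theorem 1, the number of queries needed for each of the three guarantees of [16] on ranked games. For the total variation distance, Algorithm A2 with binary search is optimal. For a single player with $\Lambda^7\le i\le c/\varepsilon$, a close variant of it is optimal. The rate $1/\varepsilon^2$ improves by a factor of order exactly $\Lambda^4$ for the strongest player, and $\Lambda^4/\ln\Lambda$ for all players simultaneously.

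We did not determine $Q_i$ for $20\Lambda<i<\Lambda^7$. Algorithm A3 relies on posterior probabilities and on the minimax theorem, and we do not know whether a polynomial-time algorithm can match its number of queries.

## APPENDIX (Proofs of Lemmas 8 and 9)

**Proof of Lemma 8.** We treat the side $P$, since the side $P'$ differs only in sign. Write $B=B_{b,j}$, $R=R_{b,j}$, $h=b/2$ and $\kappa=\min\{h^{-1/2},1/k\}$.

(1) Put $P_-=P_{(j-1)b}$ and $G=P_{jb}-P_-$, and vary $B$ alone. Only the points $P_a$ with $(j-1)b<a<jb$ move. Each has the form $P_-+GB\xi$ or $P_-+G(B+(1-B)\xi)$ with a fixed $\xi\in[0,1]$. In both cases,
$$0\le B\,\frac{\partial\ln P_a}{\partial B}\le\frac{GB}{P_-+GB}\le R.\tag{11}$$
All points move in the same direction, so (6) gives comparability.

Let $f$ be the $\mathrm{Beta}(h,h)$ density. For $y\le1/2$,
$$\frac1{yf(y)}\int_0^yf=\int_0^1\Bigl(\frac{s(1-ys)}{1-y}\Bigr)^{h-1}ds\le\int_0^1(s(2-s))^{h-1}ds=\prod_{a=1}^{h-1}\frac{2a}{2a+1}\le h^{-1/2}.$$
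By symmetry, $\int_y^1f\le h^{-1/2}yf(y)$ for $y\ge1/2$. If $y$ lies in cell $k$, the part of the cell on the side of $y$ away from $1/2$ also has mass at most $2^{-r}f(y)\le yf(y)/k$.

So the conditional distribution function $\Phi$ on the cell satisfies $\Phi(y)(1-\Phi(y))\le\kappa y\Phi'(y)$. For independent $Y,Y'$ with this law and any locally Lipschitz $F$, it follows that
$$\mathrm E|F(Y)-F(Y')|\le2\int\Phi(1-\Phi)|F'|\le2\kappa\,\mathrm E\bigl[Y|F'(Y)|\bigr].\tag{12}$$

Fix $0<\vartheta<\pi/2$, and let $\mathcal U=\{S:\theta(S)>\vartheta\}$. This family is closed upward under $\preceq$, contains $N$, and does not contain $\emptyset$. By (6), $S(t,\omega)\in\mathcal U$ if and only if $t>F(\omega)$, where
$$F(\omega)=\min_{\{i_1<\dots<i_s\}\in\mathcal U}\ \max_{a\le s}\ \bigl(\ln P_a-\ln P'_{i_a-a+1}\bigr).$$
Almost surely, the numbers $\ln P_a-\ln P'_{a'}$ are distinct. Then $F$ agrees near $\omega$ with one of them, whose first index we call $a^*(\omega)$. By (11) and (12),
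$$\mathrm E\bigl[|F(\omega)-F(\omega^e)|/\rho_e\bigr]\le2\Pr[(j-1)b<a^*<jb].$$
The right sides sum over $j$ to at most $2$. The quantity $|F(\omega)-F(\omega^e)|$ is the length of the set of $t$ for which exactly one of $S(t,\omega)$ and $S(t,\omega^e)$ lies in $\mathcal U$. Integrating over $\vartheta$ proves (1).

(2) We have $R_{b,j}=G_j/(G_1+\dots+G_j)$, where the $G_j=\Gamma_{jb}-\Gamma_{(j-1)b}$ are independent gamma variables. By the independence of ratio and sum, all the variables $R_{b,j}$ and $B_{b,j}$ with this $b$ are mutually independent. Moreover,
$$\mathrm ER^q=\prod_{s=0}^{q-1}\frac{b+s}{jb+s}\le\frac{q!}{j^q}.$$
Since $f$ is symmetric and unimodal, $\Pr[B\le y]\le2y$. Thus $\Pr[k<2^{r/2}]\le4\cdot2^{-r/2}$, and $\mathrm E\kappa\le5\cdot2^{-r/2}$. Also $\kappa\le(2/b)^{1/2}\le1$. The geometric mean of these two bounds gives $\mathrm E\kappa^q\le\mathrm E\kappa\le3u^{-1/4}$. $\square$

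**Proof of Lemma 9.** (1) Comparing the sum over $j$ with an integral, one level contributes at most
$$Lu^{-2\alpha}\int_0^\infty\ln\bigl(1+2^r\exp(-\sqrt y)\bigr)\,dy=O\bigl(Lu^{-2\alpha}(r+1)^3\bigr)$$
to the logarithm of the product. The sum over the levels is $O(L)$.

(2) Fix a level and put $J=Lu^{4\alpha}$. The resampling with index $j$ is bad exactly when $j\rho_e>\sqrt{j/J}$. Lemma 8 (2), with the first and the twelfth moments, gives
$$\Pr[e\text{ bad}]=O\bigl(u^{-1/4}\min\{(J/j)^{1/2},(J/j)^6\}\bigr).$$
For $q\in\{1,2,8\}$, it follows that
$$s_q:=\sum_j\lambda_e^q\Pr[e\text{ bad}]=O\bigl(u^{q\alpha-1/4}L^{q/2}J^{q/2+1}\bigr)=O\bigl(L^{q+1}u^{-1/10}\bigr),$$
because $(3q+4)\alpha\le0.14$. Summing $s_1$ over the levels gives $\mathrm EV\le(C-1)L^2$ for an absolute constant $C$.

Rosenthal's inequality [13] states that independent centered variables $\xi_j$ satisfy
$$\Bigl\|\sum\xi_j\Bigr\|_8=O\Bigl(\bigl(\textstyle\sum\mathrm E\xi_j^2\bigr)^{1/2}+\bigl(\sum\mathrm E\xi_j^8\bigr)^{1/8}\Bigr).$$
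So the centered contribution of one level to $V$ has $8$-norm $O(s_2^{1/2}+s_8^{1/8})=O(L^{3/2}u^{-1/80})$. By the triangle inequality, $\|V-\mathrm EV\|_8=O(L^{3/2})$. Therefore
$$\mathrm E\max\{V-CL^2,0\}\le\frac{\mathrm E|V-\mathrm EV|^8}{L^{14}}=O(L^{-2}).\qquad\square$$

## References

[1] Bachrach, Y., Markakis, E., Resnick, E., Procaccia, A. D., Rosenschein, J. S., and Saberi, A. Approximating power indices: theoretical and empirical analysis. *Autonomous Agents and Multi-Agent Systems*, **20** (2010), 105–122.

[2] Bshouty, N. H. and Tamon, C. On the Fourier spectrum of monotone functions. *Journal of the ACM*, **43** (1996), 747–770.

[3] Canonne, C. L. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[4] Carreras, F. and Freixas, J. Complete simple games. *Mathematical Social Sciences*, **32** (1996), 139–155.

[5] Deng, X. and Papadimitriou, C. H. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, **19** (1994), 257–266.

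[6] Dereich, S., Müller-Gronbach, T., and Ritter, K. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.

[7] Kakimura, N. and Terai, Y. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995, 2025.

[8] Li, W., Yu, Y., and Low, B. K. H. Adalina: adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[9] Mann, I. and Shapley, L. S. Values of large games, IV: evaluating the electoral college by Montecarlo techniques. RAND Corporation, RM-2651, 1960.

[10] Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, **19** (2008), 385–403.

[11] Owen, G. Multilinear extensions of games. *Management Science*, **18** (1972), 64–79.

[12] Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. of SODA*, 373–387, 2012.

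[13] Rosenthal, H. P. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, **8** (1970), 273–303.

[14] Shapley, L. S. and Shubik, M. A method for evaluating the distribution of power in a committee system. *American Political Science Review*, **48** (1954), 787–792.

[15] Stanley, R. P. Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods*, **1** (1980), 168–184.

[16] Ushioda, Y., Tanaka, M., and Matsui, T. Monte Carlo methods for calculating Shapley-Shubik power index in weighted majority games. arXiv:2101.02841, 2021. Journal version: *Games*, **13** (2022), 44.

[17] Witter, R. T., Liu, Y., and Musco, C. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. Preprint, 2025.
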